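# Complexity of Combining Three Solutions of the Three-Index Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The combination problem for the three-index axial assignment problem asks for the cheapest solution composed of triples of $m$ given solutions. Afraimovich and Emelin solved it in linear time for $m=2$, proved it NP-hard for $m=4$, and left $m=3$ open. We prove NP-hardness for $m=3$. In fact, it is NP-complete to decide whether three pairwise disjoint solutions can be combined into any fourth one, even if their incidence graph has no cycles below a fixed length. Optimal combination remains NP-hard for metric perimeter costs and the three solutions produced by the Crama–Spieksma algorithm. We also determine the approximation threshold for every fixed $m\ge3$. For costs in a fixed interval $[1,\rho]$, selecting the best given solution has ratio $(1+(m-1)\rho)/m$, and no polynomial algorithm has a smaller constant ratio unless P = NP.

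**Keywords:** axial assignment problem; combination of solutions; optimal recombination; NP-hardness; approximation threshold

**MSC:** 90C27; 90C60; 68Q17

## 1. Introduction

Axial assignment problems with three or more indices are a standard model in planning and scheduling; see the survey [1]. The three-index problem is NP-hard [2], and for general costs it has no constant-factor approximation unless P = NP [3].

Algorithms for this problem often generate several feasible solutions and keep the cheapest. For example, the algorithm of Crama and Spieksma [3] for metric costs generates three. Afraimovich and Emelin [4] suggested replacing the selection step by an optimization over all solutions that can be assembled from the triples already generated. This is the combination problem.

Two solutions can be combined in linear time [4]. Strategies that combine more solutions two at a time were studied in [5], and a multicriteria version in [6]. The closest work to ours is [7], which proves that combining four solutions is NP-hard and poses the case of three as an open problem. We know of no later work that settles it. In the theory of genetic algorithms the two-solution problem is called optimal recombination, and it is polynomially solvable for set partitioning in general [8, Corollary 2]. Exact cover problems are also known to be NP-complete when each element lies in at most three triples [2,9]. Those results concern the existence of a solution, whereas an instance of our problem comes with three solutions that together contain every allowed triple.

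We prove that combining three solutions is NP-hard, so that, unless P = NP, the problem with fixed $m$ is polynomially solvable exactly when $m\le2$. The result goes beyond the theorem of [7] in three further respects.

First, the hardness does not depend on the objective. Deciding whether three pairwise disjoint solutions have any combination other than themselves is NP-complete, even when the incidence graph has girth at least any fixed number (Theorems 3 and 4). Second, optimal combination stays NP-hard when the cost of a triple is its perimeter in a metric and the three solutions are the output of the algorithm of [3] (Theorem 5). Third, for every fixed $m\ge3$ and costs in a fixed interval $[1,\rho]$, plain selection has the best constant approximation ratio attainable in polynomial time, unless P = NP (Theorems 1 and 7). The last result follows from a representation theorem for the feasible sets of combination problems (Theorem 6).

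Section 2 states the problem. Section 3 describes the algorithms that our lower bounds refer to. Section 4 treats three solutions, and Section 5 establishes the approximation thresholds.

## 2. The Combination Problem

We use the notation of [7]. Let $I,J,K$ be disjoint sets of $n$ indices each, called the first, second and third index sets. Each triple $w=(i,j,k)\in I\times J\times K$ has a cost $c_w$ and a variable $x_w$. We write $v\in w$ if the index $v$ occurs in $w$. The axial assignment problem of size $n$ is

$$\sum_{w\ni v}x_w=1,\qquad v\in I\cup J\cup K, \tag{1}$$

$$x_w\in\{0,1\},\qquad w\in I\times J\times K, \tag{2}$$

$$C(x)=\sum_w c_wx_w\to\min. \tag{3}$$

For $W\subseteq I\times J\times K$, problem $Z(W)$ is (1)–(3) with the additional constraint

$$x_w=0,\qquad w\notin W. \tag{4}$$

For a solution $x$ of (1) and (2), put $W(x)=\{w\mid x_w=1\}$. This set has $n$ elements. For solutions $x^1,\dots,x^m$, put $W(x^1,\dots,x^m)=\bigcup_tW(x^t)$. The *combination problem* is $Z(W(x^1,\dots,x^m))$. Its *maximization version* has max in place of min in (3). Approximation ratios for this problem compare a feasible solution of it with its own optimum.

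We call $x^1,\dots,x^m$ the *parents*, and we call every other feasible solution of the combination problem *new*. The parents are *disjoint* if the sets $W(x^t)$ are pairwise disjoint. The *incidence graph* is the bipartite graph that joins each triple of $W(x^1,\dots,x^m)$ to its three indices. Its *girth* is the length of its shortest cycle.

## 3. Combination Algorithms

For $m=2$, a feasible solution agrees with one of the two parents on each connected component of the incidence graph. The choices on different components are independent, and taking the cheaper parent on each gives the algorithm of [4]. For any fixed $m$, trying every choice of a parent for each $i\in I$ solves the problem in time $2^{O(n)}$.

The simplest approximate algorithm is *selection*, which returns the best parent.

**Theorem 1.** *Put $r(m,\rho)=(1+(m-1)\rho)/m$.*

*(a) If all costs lie in $[1,\rho]$, selection returns a solution whose cost is at most $r(m,\rho)$ times the optimum of the combination problem.*

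*(b) In the maximization version with nonnegative costs, selection attains at least $1/m$ of the optimum.*

**Proof of Theorem 1.** Let $x^*$ be optimal. For $i\in I$, let $c_i^*$ and $c_i^t$ be the costs of the triples containing $i$ in $x^*$ and in $x^t$. Every triple of $x^*$ belongs to a parent, so $c_i^t=c_i^*$ for at least one $t$. In case (a) this gives

$$\sum_{t=1}^m c_i^t\le c_i^*+(m-1)\rho\le(1+(m-1)\rho)\,c_i^*.$$

In case (b) it gives $\sum_t c_i^t\ge c_i^*$. Summing over $i$ and dividing by $m$ proves each bound for the average of the parents, and hence for the best parent. □

Now let $d$ be a metric on $I\cup J\cup K$, and consider the *perimeter costs* $c_{(i,j,k)}=d(i,j)+d(i,k)+d(j,k)$. The following algorithm supplied parents for the experiments in [4].

**Algorithm 1** (Crama and Spieksma [3]). For each $t=1,2,3$:

*Step 1.* Set the $t$-th index set aside. Find a perfect matching of minimum total length between the other two.

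*Step 2.* Assign the indices of the $t$-th set bijectively to the matched pairs at minimum total cost. Call the resulting solution $x^t$.

The best of these three solutions is within a factor $4/3$ of the optimum of (1)–(3) [3].

## 4. NP-Hardness of Combining Three Solutions

We first show how to encode a class of Boolean systems by problems $Z(W)$. A *colored system* $S$ consists of 0/1 variables, each with a color in $\{1,2,3\}$, and a finite family $E$ of equations, such that:

- each equation states that the sum of two or three variables of pairwise different colors equals 1;
- each variable occurs in at least two equations.

An equation may be repeated, and its copies count as different members of $E$.

Let $I,J,K$ be three copies of $E$. For each variable $y$, arrange the equations containing it in a single cycle, and let $\pi_y(e)$ be the successor of $e$. Cycles of occurrences are a standard device, also used in [2,7]. To the occurrence of $y$ in $e$ we assign the triple

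$$w(y,e)=\begin{cases}(\pi_y(e),\,e,\,e)&\text{if $y$ has color 1},\\ (e,\,\pi_y(e),\,e)&\text{if $y$ has color 2},\\ (e,\,e,\,\pi_y(e))&\text{if $y$ has color 3}.\end{cases} \tag{5}$$

Since $\pi_y(e)\ne e$, the triple determines $e$ and the color of $y$. Different occurrences therefore give different triples. Let $W_S$ be the set of all triples (5).

**Theorem 2.** *For every colored system $S$, the rule $x_{w(y,e)}=y$ is a bijection from the solutions of $S$ onto the feasible solutions of $Z(W_S)$.*

**Proof of Theorem 2.** Consider the copy of $e$ in the $p$-th index set. By (5), it lies in exactly the following triples of $W_S$:

- $w(y,e)$ for each variable $y$ of $e$ whose color is not $p$;
- $w(y,\pi_y^{-1}(e))$ for the variable $y$ of $e$ with color $p$, if there is one.

Thus, when $x_{w(y,e)}=y$ for all occurrences, constraint (1) for each copy of $e$ is the equation $e$ itself. It remains to show that every feasible $x$ has this form.

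Let $T_e=\{w(y,e)\mid y\text{ occurs in }e\}$. Two triples of $T_e$ share the copy of $e$ in the position that differs from both of their colors. So $x$ uses at most one triple of $T_e$. The $n=|E|$ sets $T_e$ partition $W_S$, and $x$ uses $n$ triples. Hence

$$\sum_{w\in T_e}x_w=1,\qquad e\in E. \tag{6}$$

Let $y$ have color $p$ and occur in $e$. Subtracting from (6) the constraint (1) for the $p$-th copy of $e$ gives $x_{w(y,e)}=x_{w(y,\pi_y^{-1}(e))}$. As $\pi_y$ is a single cycle, all triples of $y$ have the same value. □

A *literal* is a variable $z$ or its negation $\bar z=1-z$. A *one-in-three system* is a system of equations $\ell_1+\ell_2+\ell_3=1$ in literals, with repetitions allowed. Its solvability is NP-complete [10]. We need the standard version of this fact that preserves the set of solutions, and we include a proof. Our circuits consist of two-input AND gates, with negations allowed on all wires. The size of a circuit is its number of inputs and gates.

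**Lemma 1.** *From a circuit of size $\sigma$ one can construct in polynomial time a one-in-three system $\Phi$ with $O(\sigma)$ variables and equations. Its variables include the inputs of the circuit, and restriction to them is a bijection from the solutions of $\Phi$ onto the accepted inputs.*

**Proof of Lemma 1.** For a gate $z=u\wedge v$, where $u,v$ are literals, introduce variables $z,f_1,f_2,f_3$ and the equations

$$z+f_1+\bar u=1,\qquad z+f_2+\bar v=1,\qquad f_1+v+f_3=1.$$

For $(u,v)=(0,0),(0,1),(1,0),(1,1)$, their unique solution $(z,f_1,f_2,f_3)$ is, respectively, $(0,0,0,1)$, $(0,0,1,0)$, $(0,1,0,0)$, $(1,0,0,0)$. For the output literal $o$, add $o+\bar o+\bar o=1$, which holds exactly when $o=1$. □

The next theorem is the main reduction. As is usual for problems of finding another solution [11], it uses switch variables to plant known solutions. Here the planted solutions must also use every allowed triple, and the colors ensure this.

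**Theorem 3.** *Let $\Phi$ be a one-in-three system with $N\ge1$ variables and $M$ equations. One can construct in polynomial time three disjoint parents of size $n=6N+M+2$, and a 0/1 cost matrix with exactly three nonzero entries, such that:*

*(a) the new solutions are in bijection with the solutions of $\Phi$;*

*(b) every parent has cost 1, and every new solution has cost 0;*

*(c) every new solution uses triples of all three parents.*

**Proof of Theorem 3.** We build a colored system $S(\Phi)$. For each color $p$, it has a switch variable $s_p$ of color $p$, and a variable $[\ell,p]$ of color $p$ for each of the $2N$ literals $\ell$. It has one more variable $f$, of color 3. The equations are

$$s_1+s_2+f=1\qquad\text{(two copies)}, \tag{7}$$

$$[z,p]+[\bar z,q]+s_t=1 \tag{8}$$

for each variable $z$ of $\Phi$ and each permutation $(p,q,t)$ of $(1,2,3)$, and

$$[\ell_1,1]+[\ell_2,2]+[\ell_3,3]=1 \tag{9}$$

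for each equation $\ell_1+\ell_2+\ell_3=1$ of $\Phi$. There are $6N+M+2$ equations, and every variable occurs in at least two of them.

Each equation has exactly one variable of each color. Setting the variables of color $t$ to 1 and all others to 0 therefore solves $S(\Phi)$. Call this the $t$-th *trivial solution*, and let $x^t$ be its image under Theorem 2. Then $W(x^t)$ consists of the triples of all variables of color $t$. Hence the parents are disjoint and

$$W(x^1,x^2,x^3)=W_{S(\Phi)}.$$

By Theorem 2, it suffices to list the solutions of $S(\Phi)$. There are two cases.

1. Suppose $s_t=1$ for some $t$, and let $p,q$ be the other colors. The equations (8) containing $s_t$ give $[\ell,p]=[\ell,q]=0$ for every literal $\ell$. The remaining equations (8) become
$$[\ell,t]+s_p=1,\qquad[\ell,t]+s_q=1$$
for every $\ell$. Thus $s_p=s_q$. By (7), the three switches cannot all equal 1. So $s_p=s_q=0$, and $[\ell,t]=1$ for every $\ell$. Equation (7) then gives $f=1$ exactly when $t=3$. This is the $t$-th trivial solution.

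2. Suppose $s_1=s_2=s_3=0$. Then (7) says that $f=1$, and (8) says that $[z,p]=1-[\bar z,q]$ whenever $p\ne q$. Comparing two values of $p$ through the third color, we see that (8) is equivalent to
$$[z,1]=[z,2]=[z,3]=1-[\bar z,1]=1-[\bar z,2]=1-[\bar z,3]. \tag{10}$$
Assign this common value to $z$. The equations (9) then say precisely that the assignment solves $\Phi$. So the solutions in this case are in bijection with the solutions of $\Phi$.

This proves (a). By (10), a new solution sets some variable of each color to 1, which proves (c).

Finally, give cost 1 to one triple of each of $s_1,s_2,s_3$, and cost 0 to all other triples. The cost of a feasible solution is then $s_1+s_2+s_3$, which proves (b). □

**Corollary 1.** *The following statements hold for three disjoint parents and 0/1 costs.*

*(a) It is NP-complete to decide whether a new solution exists. It is also NP-complete to decide whether some feasible solution is cheaper than the best parent.*

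*(b) The combination problem is strongly NP-hard. Unless P = NP, no polynomial algorithm approximates it within any finite ratio.*

*(c) Counting its feasible solutions is #P-complete under Turing reductions.*

*(d) Under the Exponential Time Hypothesis, neither problem in (a) can be solved in time $2^{o(n)}$.*

**Proof of Corollary 1.** Membership in NP and in #P is immediate. Apply Lemma 1 and Theorem 3 to a 3-CNF formula with $\nu$ variables and $\mu$ clauses. We obtain $n=O(\nu+\mu)$, and the number of feasible solutions exceeds the number of satisfying assignments by 3. The optimum is 0 if the formula is satisfiable and 1 otherwise. An algorithm with a finite ratio must return cost 0 in the first case.

Now use three known facts. Satisfiability of 3-CNF formulas is NP-complete [2]. Counting their satisfying assignments is #P-complete [12]. Under the Exponential Time Hypothesis, their satisfiability cannot be decided in time $2^{o(\nu+\mu)}$ [13]. □

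Repeating a parent extends these lower bounds, without disjointness, to every fixed $m\ge3$. In particular, we recover the theorem of [7], and part (d) matches the $2^{O(n)}$ bound of Section 3. By Theorem 3(c), a strategy that combines two solutions at a time never produces a new solution on these instances.

Our construction has many short cycles, since the triples of each $T_e$ intersect pairwise. We next remove them. The proof uses cyclic coverings of a graph [14] and their standard decomposition by characters [15]. We choose the covering so that it creates no additional solutions.

**Theorem 4.** *For every fixed $g$, Theorem 3 holds with the additional property that the incidence graph has girth at least $g$, and with the formula for $n$ replaced by a polynomial bound depending on $g$. Consequently, parts (a)–(c) of Corollary 1 hold for such instances.*

**Proof of Theorem 4.** Consider three disjoint parents of size $n$, with union $W$ and incidence graph $G$ of girth $\gamma<g$. We construct an instance of size $O(n^2)$ and larger girth whose feasible solutions correspond to those of the given one. The constant in $O(n^2)$ depends only on $g$. At most $g$ repetitions of this step prove the theorem.

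1. *Edge weights.* The graph $G$ is 3-regular and has $3n$ vertices on each side. Every edge lies on at most $2^\gamma$ cycles of length $\gamma$. It therefore shares such a cycle with fewer than $Q=\gamma2^\gamma$ other edges. Greedily choose edge labels $\lambda(v,w)\in\{0,\dots,Q-1\}$ that are distinct along every cycle of length $\gamma$.

   Let $H$ be the set of edges joining each triple of $x^t$ to its $t$-th index, for $t=1,2,3$. The parents are disjoint, and $x^t$ covers the $t$-th index set exactly once. Thus $H$ is a perfect matching of $G$. Put
   $$h(v,w)=\begin{cases}2^{Q+\lambda(v,w)},&(v,w)\in H,\\ 2^{\lambda(v,w)},&(v,w)\notin H.\end{cases}$$
   Along a cycle of length $\gamma$, the weights are distinct powers of 2 smaller than $4^Q$. Their alternating sum is therefore nonzero and smaller than $4^Q$ in absolute value. Also, $H$ contains the strictly heaviest edge at every triple, so it is the unique perfect matching of maximum weight.

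2. *Choice of a prime.* Let $A(\xi)$ be the $3n\times3n$ matrix with rows $v\in I\cup J\cup K$ and columns $w\in W$, whose entry is $\xi^{h(v,w)}$ if $v\in w$ and 0 otherwise. The nonzero terms in the expansion of $\det A(\xi)$ correspond to the perfect matchings of $G$, and only $H$ contributes to the highest degree. So $\det A(\xi)$ is a nonzero integer polynomial of degree less than $D=3n4^Q$.

   Choose a prime $p$ with $D<p\le2D$. It exists by Bertrand's postulate and can be found by trial division. A $p$-th root of unity $\zeta\ne1$ has degree $p-1\ge D$ over $\mathbb Q$. Hence $A(\zeta)$ is nonsingular for every such $\zeta$.

3. *The covering.* Take the index sets $I\times\mathbb Z_p$, $J\times\mathbb Z_p$, $K\times\mathbb Z_p$, of size $pn=O(n^2)$. For $w=(i,j,k)\in W$ and $a\in\mathbb Z_p$, define
   $$w[a]=\big((i,a+h(i,w)),\ (j,a+h(j,w)),\ (k,a+h(k,w))\big).$$
   These triples are distinct. Let $W'$ be the set of all of them. In $Z(W')$, constraint (1) for the index $(v,b)$ is
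   $$\sum_{w\in W,\ w\ni v}x'_{w[b-h(v,w)]}=1. \tag{11}$$
   Every feasible solution $x$ of $Z(W)$ has a feasible *lift*, given by $x'_{w[a]}=x_w$. The lifts of the parents are disjoint and have union $W'$. We take them as the parents of the new instance.

   Conversely, let $x'$ be feasible for $Z(W')$, and let $\zeta\ne1$ be a $p$-th root of unity. Multiplying (11) by $\zeta^b$ and summing over $b$ gives
   $$\sum_{w\in W,\ w\ni v}\zeta^{h(v,w)}\sum_{a\in\mathbb Z_p}x'_{w[a]}\zeta^a=0\qquad\text{for every }v.$$
   Since $A(\zeta)$ is nonsingular, each inner sum vanishes. This holds for all $\zeta\ne1$, so by Fourier inversion $x'_{w[a]}$ is independent of $a$. By (11), $x'$ is the lift of a feasible solution of $Z(W)$.

   Give $w[0]$ the cost $c_w$, and give all other triples cost 0. Lifting then preserves costs. It follows that properties (a)–(c) of Theorem 3 and the number of nonzero costs are preserved.

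4. *The girth.* The map $w[a]\mapsto w$, $(v,b)\mapsto v$ from the new incidence graph to $G$ is bijective on the neighborhood of each vertex. A cycle therefore projects to a closed walk of the same length that never immediately reverses an edge. Such a walk contains a cycle of $G$. Its length is thus at least $\gamma$, with equality only if the walk is itself a cycle.

   Passing from a triple to an index adds the edge weight to the $\mathbb Z_p$-coordinate, and passing from an index to a triple subtracts it. In the case of equality, the alternating sum of the weights along a cycle of length $\gamma$ would be divisible by $p$. This contradicts part 1, because $p>4^Q$. So the girth has increased. □

Large girth allows us to make the parents the unique output of Algorithm 1.

**Theorem 5.** *For perimeter costs, it is NP-hard to decide whether the three solutions produced by Algorithm 1 have a combination cheaper than the best of them. This holds even if all nonzero distances lie in $\{5,6,7,10\}$ and every step of the algorithm has a unique optimum.*

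**Proof of Theorem 5.** Take parents $x^1,x^2,x^3$ with union $W$ and costs $c$ from Theorem 4, with $g=8$. Call two indices *adjacent* if some triple of $W$ contains both. As there are no 4-cycles, that triple is unique.

If $i\in I$, $j\in J$, $k\in K$ are pairwise adjacent, then $(i,j,k)\in W$. Indeed, the triples containing the three pairs would give a 6-cycle if they were all different. So two of them coincide, and that triple is $(i,j,k)$.

The *base* of a triple $w\in W(x^t)$ is the pair obtained by deleting its $t$-th index. Give the base length $5+c_w$, and give the other two pairs in $w$ length 7. Give all remaining pairs of distinct indices length 10. All these lengths lie in $[5,10]$, so they define a metric $d$.

Consider the run $t=1$ of Algorithm 1. The pairs in $J\times K$ of length at most 6 are exactly the bases of $x^1$. They form a perfect matching in which each $j$ is matched to its unique nearest point of $K$. This matching is thus the unique optimum in Step 1.

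Let $(i,j,k)\in W(x^1)$. Completing the pair $(j,k)$ by $i$ adds $7+7=14$ to its cost. No other $i'\in I$ is adjacent to both $j$ and $k$, since $(i',j,k)$ would be a second triple of $W$ containing that pair. Completing it by $i'$ therefore adds at least $5+10=15$. Hence $x^1$ is the unique optimum in Step 2. By symmetry, the other two runs return $x^2$ and $x^3$.

Every $w\in W$ has perimeter $19+c_w$. So the parents have cost $19n+1$, and the new solutions have cost $19n$. An improvement exists exactly when $\Phi$ is solvable. □

## 5. Inapproximability of Combining Three or More Solutions

We now show that the bounds of Theorem 1 cannot be improved for $m\ge3$. To do so, we determine which sets can be represented by combination problems.

There is one evident restriction: if all parents agree on a variable $x_w$, then every feasible solution agrees with them. A triple in no parent is forbidden, and a triple in every parent is the only allowed triple containing its indices. The next theorem shows that for $m\ge3$ there is no other restriction, once auxiliary triples are allowed. It is in the spirit of the universality theorem of De Loera and Onn [16] for three-index transportation problems. The additional requirement here is that $m$ prescribed solutions contain all the allowed triples. In this section the parents are distinct but need not be disjoint.

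**Theorem 6.** *Fix $m\ge3$. Let $F\subseteq\{0,1\}^\nu$ be the set accepted by a given circuit of size $\sigma$. Let $a^1,\dots,a^m\in F$ be given distinct vectors such that no coordinate has the same value in all of them. Let $L_1,\dots,L_\nu$ be positive integers.*

*In time polynomial in $\sigma+\sum_lL_l$ one can construct parents $x^1,\dots,x^m$ and disjoint sets $R_l\subseteq W(x^1,\dots,x^m)$ with $|R_l|=L_l$, $l=1,\dots,\nu$, such that:*

*(a) $n=n_0+\sum_lL_l$, where $n_0=O(\sigma)$ does not depend on the numbers $L_l$;*

*(b) there is a bijection $a\mapsto x(a)$ from $F$ onto the feasible set of the combination problem, with $x(a^t)=x^t$ for all $t$ and $x(a)_w=a_l$ for all $l$ and all $w\in R_l$.*

**Proof of Theorem 6.** The set $F'=F\setminus\{a^1,\dots,a^m\}$ is accepted by a circuit of size $O(\sigma+m\nu)=O(\sigma)$. Apply Lemma 1 to this circuit, obtaining $\Phi$ with input variables $z_1,\dots,z_\nu$, and form the system $S(\Phi)$ given by (7)–(9). By the proof of Theorem 3, it has three trivial solutions and one further solution for each $a\in F'$. In the latter, all switches vanish, $[z_l,1]=a_l$ and $[\bar z_l,1]=1-a_l$.

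1. *An extended system.* We disregard the colors and extend $S(\Phi)$ to a system $\Psi$, each of whose equations states that a sum of two or three literals equals 1. Such equations can express any relation
   $$u=v_1+\dots+v_k \tag{12}$$
   between literals. For $k=1$, use $v_1+\bar u=1$. For $k\ge2$, put $u_1=v_1$ and $u_k=u$, introduce variables $u_2,\dots,u_{k-1}$, and use $u_{j-1}+v_j+\bar u_j=1$ for $j=2,\dots,k$. These equations are solvable exactly when (12) holds, and the auxiliary variables must then be the partial sums.

   Write $b_1=s_1$ and $b_2=s_2$. Introduce variables $b_3,\dots,b_m$ and impose
   $$s_3=b_3+\dots+b_m.$$
   The third trivial solution has $m-2$ extensions, and every other solution has one. We thus obtain $m$ *distinguished* solutions, where $b_t$ is the only one of $b_1,\dots,b_m$ equal to 1 in the $t$-th. In the solutions corresponding to $F'$, all $b_t$ vanish.

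   Next, for each $l$ introduce a variable $y_l$ and impose
   $$y_l=[z_l,1]+\sum_{t\ge2:\ a^t_l=1}b_t\qquad\text{if }a_l^1=1,$$
   $$\bar y_l=[\bar z_l,1]+\sum_{t\ge2:\ a^t_l=0}b_t\qquad\text{if }a_l^1=0.$$
   This completes $\Psi$, which has $O(\sigma)$ variables and equations.

   The variables $[z_l,1]$ and $[\bar z_l,1]$ equal 1 in the first distinguished solution and 0 in the other distinguished solutions. So the last relations give $y_l=a_l^t$ in the $t$-th distinguished solution. In the solution corresponding to $a\in F'$, they give $y_l=a_l$. Hence restriction to $(y_1,\dots,y_\nu)$ is a bijection from the solutions of $\Psi$ onto $F$.

2. *Every variable of $\Psi$ takes both values on the distinguished solutions.* For a variable of $S(\Phi)$, this holds because all three trivial solutions occur among their restrictions. For $b_t$ it holds by construction, and for $y_l$ it is the hypothesis on $a^1,\dots,a^m$. A partial sum in (12) lies between $v_1$ and $u$, which are literals of the variables just considered. It equals 1 whenever $v_1=1$, and it equals 0 whenever $u=0$. So it also takes both values.

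3. *A colored system.* Add $L_l$ copies of the identity $y_l+\bar y_l=1$ to $\Psi$, for each $l$. Define a colored system $S'$ with a variable $\langle\ell,p\rangle$ of color $p$ for every literal $\ell$ over the variables of $\Psi$ and every color $p$. For each variable $v$ of $\Psi$, include the six equations
   $$\langle v,p\rangle+\langle\bar v,q\rangle=1,\qquad p\ne q. \tag{13}$$
   Also include each equation of $\Psi$, with its $p$-th literal $\ell$ replaced by $\langle\ell,p\rangle$. Every variable occurs twice in (13), so $S'$ is a colored system. It has $n_0+\sum_lL_l$ equations, with $n_0$ as in (a).

   As in (10), the equations (13) say that the three copies of each literal agree and that opposite literals have opposite values. The solutions of $S'$ thus correspond bijectively to those of $\Psi$. Theorem 2 now gives a bijection $a\mapsto x(a)$ from $F$ onto the feasible set of $Z(W_{S'})$. Put $x^t=x(a^t)$. These solutions are obtained directly from the distinguished solutions.

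   By part 2, every variable of $S'$ equals 1 in some distinguished solution. Therefore $W(x^1,\dots,x^m)=W_{S'}$. Finally, let $R_l$ consist of the triples $w(\langle y_l,1\rangle,e)$, where $e$ ranges over the $L_l$ added identities. These sets are disjoint and satisfy (b). □

Theorem 6 fails for $m=2$. By Section 3, the number of feasible solutions is then a power of 2, which excludes $F=\{00,01,11\}$ with $a^1=00$ and $a^2=11$.

**Theorem 7.** *Fix $m\ge3$ and assume P ≠ NP.*

*(a) For every fixed rational $\rho>1$ and every fixed $\varepsilon>0$, no polynomial algorithm approximates the combination problem with $m$ parents within the ratio $r(m,\rho)-\varepsilon$, even if all costs lie in $\{1,\rho\}$.*

*(b) For the maximization version with $m$ parents, no polynomial algorithm guarantees a fraction of the optimum greater than $1/m$, even if all costs lie in $\{0,1\}$.*

**Proof of Theorem 7.** Let $\varphi(u)$ be a 3-CNF formula, and let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\{0,1\}^m$. Put $a^1=(\mathbf e_1,\mathbf 1)$ and $a^t=(\mathbf e_t,\mathbf 0)$ for $t\ge2$, where the second block has the length of $u$. No coordinate is constant on these vectors. The set

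$$F=\{a^1,\dots,a^m\}\cup\{(\mathbf 1,u)\mid\varphi(u)=1\}$$

is accepted by a circuit of polynomial size.

Apply Theorem 6 with $L_1=\dots=L_m=L$ and all other $L_l$ equal to 1. Then $n=n_1+mL$, where $n_1$ is polynomially bounded and independent of $L$. A new solution exists exactly when $\varphi$ is satisfiable. Put $R=R_1\cup\dots\cup R_m$. Every parent uses exactly $L$ triples of $R$, and every new solution uses all $mL$ of them.

(a) Give cost 1 to the triples of $R$ and cost $\rho$ to all others. Every parent has cost $L(1+(m-1)\rho)+\rho n_1$, and every new solution has cost $mL+\rho n_1$. Write $r=r(m,\rho)$, so that $r\le\rho$, and choose an integer $L=O(n_1)$ with $L>\rho^2n_1/\varepsilon$. The ratio of the two costs is at least

$$\frac{rmL}{mL+\rho n_1}\ \ge\ r-\frac{r\rho n_1}{mL}\ >\ r-\varepsilon.$$

An algorithm with ratio $r-\varepsilon$ must therefore return a new solution whenever one exists. Comparing its output with the parents would decide the satisfiability of $\varphi$.

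(b) Take $L=1$. Give cost 1 to the triples of $R$ and cost 0 to all others. Every parent has value 1, and every new solution has value $m$. An algorithm that guarantees more than $1/m$ of the optimum must again return a new solution whenever one exists. □

## 6. Conclusions

Combining three solutions of the three-index axial assignment problem is NP-hard, which answers the question of [7]. Together with the algorithm of [4] for two solutions, this classifies the problem for every fixed number of parents. With three disjoint parents it is already NP-complete to decide whether any new solution exists. Optimal combination remains NP-hard for perimeter costs and the parents produced by the Crama–Spieksma algorithm.

For fixed $m\ge3$, unless P = NP, selection has the best constant guarantee among polynomial algorithms. This guarantee is $(1+(m-1)\rho)/m$ for minimization with costs in $[1,\rho]$, and $1/m$ for maximization with nonnegative costs. These are worst-case statements, so they are consistent with the experimental gains reported in [4,5]. They leave open the complexity of combination for random costs and its exact approximation threshold for perimeter costs.

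## References

1. Spieksma, F.C.R. Multi Index Assignment Problems: Complexity, Approximation, Applications. In *Nonlinear Assignment Problems: Algorithms and Applications*; Pardalos, P.M., Pitsoulis, L.S., Eds.; Kluwer: Dordrecht, The Netherlands, 2000; pp. 1–11.
2. Garey, M.R.; Johnson, D.S. *Computers and Intractability: A Guide to the Theory of NP-Completeness*; Freeman: San Francisco, CA, USA, 1979.
3. Crama, Y.; Spieksma, F.C.R. Approximation Algorithms for Three-Dimensional Assignment Problems with Triangle Inequalities. *Eur. J. Oper. Res.* **1992**, *60*, 273–279.
4. Afraimovich, L.G.; Emelin, M.D. Combining Solutions of the Axial Assignment Problem. *Autom. Remote Control* **2021**, *82*, 1418–1425.
5. Afraimovich, L.G.; Emelin, M.D. Heuristic Strategies for Combining Solutions of the Three-Index Axial Assignment Problem. *Autom. Remote Control* **2021**, *82*, 1635–1640.
6. Afraimovich, L.G.; Emelin, M.D. Criteria Convolutions When Combining the Solutions of the Multicriteria Axial Assignment Problem. *Avtomat. i Telemekh.* **2024**, no. 8, 86–98.
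7. Afraimovich, L.G.; Emelin, M.D. Complexity of Solutions Combination for the Three-Index Axial Assignment Problem. *Mathematics* **2022**, *10*, 1062.
8. Eremeev, A.V.; Kovalenko, J.V. Optimal Recombination in Genetic Algorithms. *arXiv* **2013**, arXiv:1307.5519.
9. Moore, C.; Robson, J.M. Hard Tiling Problems with Simple Tiles. *Discrete Comput. Geom.* **2001**, *26*, 573–590.
10. Schaefer, T.J. The Complexity of Satisfiability Problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, 1978; pp. 216–226.
11. Yato, T.; Seta, T. Complexity and Completeness of Finding Another Solution and Its Application to Puzzles. *IEICE Trans. Fundam.* **2003**, *E86-A*, 1052–1060.
12. Valiant, L.G. The Complexity of Enumeration and Reliability Problems. *SIAM J. Comput.* **1979**, *8*, 410–421.
13. Impagliazzo, R.; Paturi, R.; Zane, F. Which Problems Have Strongly Exponential Complexity? *J. Comput. Syst. Sci.* **2001**, *63*, 512–530.
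14. Gross, J.L.; Tucker, T.W. *Topological Graph Theory*; Wiley: New York, NY, USA, 1987.
15. Mizuno, H.; Sato, I. Characteristic Polynomials of Some Graph Coverings. *Discrete Math.* **1995**, *142*, 295–298.
16. De Loera, J.A.; Onn, S. All Linear and Integer Programs Are Slim 3-Way Transportation Programs. *SIAM J. Optim.* **2006**, *17*, 806–821.
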